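# Exact Performance Limits of Universal Decentralized Estimation in Hard-Edged Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a decentralized estimator that does not know the noise pdf can be optimal for each pdf separately, and not only for the worst one. Each of $K$ sensors observes a parameter in $[-V,V]$ in i.i.d. zero-mean noise and sends one bit to a fusion center, without feedback. The noise is hard-edged: its pdf $f$ is positive and Lipschitz on a known interval $[-U,U]$ and vanishes outside it. We prove that the minimax mean-squared error over all measurable quantizers is asymptotic to**
$$\frac{4\min(U,V)}{\big(f(-U)+f(U)\big)\,K\ln K}$$
**when $f$ is known, and that one universal scheme with shared randomness attains this value for every such $f$. Universality does require finely fragmented quantizers. With $N_K=K^{\kappa+o(1)}\to\infty$ intervals per quantizer, its worst-case cost over a Lipschitz class around the uniform pdf is exactly the factor $\max\{1,2/(1+4\kappa)\}$. The results extend to any fixed message alphabet.**

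***Index Terms*—Distributed estimation, minimax bound, nonregular estimation, quantization, sensor network.**

## I. INTRODUCTION

Suppose that $K$ sensors measure a parameter $\theta\in[-V,V]$ in zero-mean noise confined to $[-U,U]$, and that each reports a single bit to a fusion center (FC). The range of the noise may be known from the hardware even when its probability density function (pdf) is not. A decentralized estimation scheme (DES) is called universal if neither its quantizers nor its fusion rule depend on that pdf. Luo [1] gave a universal DES with mean-squared error (MSE) at most $(U+V)^2/K$. Xiao, Luo and Giannakis [2] derived the Cramér–Rao lower bound $U^2/(4K)$ for the worst pdf, allowing arbitrary measurable quantizers.

Related designs for unknown noise appear in [3] and [4], and bounds for identical quantizers in [5]. Kipnis and Duchi [6] obtained sharp constants for regular location families. Their bound without feedback assumes a pdf that is Lipschitz on the whole line and quantizers with a limited number of intervals. They also noted that uniform noise is exceptional, since one round of feedback then beats the rate $1/K$. Miao [7] and Lau and Scarlett [8] recently found the worst-case order of the error without feedback for moment classes. For unquantized data, optimality for each pdf separately goes back to Stone [9], and [10] and [11] study it at the level of rates for nonregular pdfs.

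The regularity condition in [2] excludes the most familiar bounded noises, such as the uniform and the truncated Gaussian, because their pdfs jump at $\pm U$. This suggests a question. What is the best MSE for such a noise, and can a universal DES attain it?

In this paper we answer both parts, asymptotically and with exact constants, for pdfs that are positive and Lipschitz on $[-U,U]$. The best MSE has order $1/(K\ln K)$, and its leading term depends on the pdf only through $f(-U)+f(U)$. A single randomized universal DES attains it for all these pdfs. For every other zero-mean noise in $[-U,U]$, the same DES stays within an arbitrarily slowly growing factor of $1/K$. We also determine how complicated the quantizers must be. If $f$ is known, any number of intervals tending to infinity suffices. To be optimal uniformly over a Lipschitz class, $K^{1/4+o(1)}$ intervals are necessary and sufficient.

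The analysis has two parts. We first construct quantizers that place sparse random combs near the possible edges of the observations. We then bound the information that any measurable set can collect while an edge sweeps across it.

Several ingredients are borrowed. Isolating one cell by correlating the messages with random cell labels, and leaving localization to the decoder, are used in [8]. The interval tradeoff in [8] is order-wise and is caused by a large parameter range, whereas ours is caused by ignorance of the pdf. The factor $\ln K$ has the same origin as in Woodroofe's analysis of unquantized data whose pdf vanishes linearly [12].

## II. DECENTRALIZED ESTIMATION IN HARD-EDGED NOISE

Fix $U,V>0$ and an alphabet size $M\ge2$, and put $W=U+V$. Sensor $k$ observes
$$x_k=\theta+n_k,\qquad k=1,\dots,K, \tag{1}$$
where $|\theta|\le V$ and the $n_k$ are i.i.d. with pdf $f$. It sends $m_k(x_k)\in\{0,\dots,M-1\}$, where $m_k$ is any Borel function. The message functions are chosen in advance. They may be random, independently of the noise, and the FC knows their realizations.

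A DES *uses at most $N$ intervals* if, for each realized $m_k$, the range $[-W,W]$ splits into at most $N$ intervals on which $m_k$ is constant. For a DES with output $\hat\theta$, we write
$$\mathrm{MSE}(f)=\sup_{|\theta|\le V}E(\hat\theta-\theta)^2 .$$

For $0<\beta\le1$, let $\mathcal F_\beta(B)$ consist of the zero-mean pdfs that vanish outside $[-U,U]$ and satisfy
$$1/B\le f(x)\le B,\qquad |f(x)-f(y)|\le B|x-y|^\beta,\qquad x,y\in[-U,U].$$
We call the members of $\mathcal F=\bigcup_B\mathcal F_1(B)$ *hard-edged*. We write $a_\pm=f(\pm U)$ and $A=a_-+a_+$.

The Fisher information of a message can be infinite in this model. We use instead the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is subadditive over independent components.

***Proposition 1:*** Let $\delta>0$. Suppose that the data have law $P_t$ and that $H^2(P_t,P_{t+\delta})\le\delta^2\mathcal I/4$ whenever $t,t+\delta\in[-\tau,\tau]$. Then every estimator satisfies
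$$\sup_{|t|\le\tau}E_t(\hat t-t)^2\ \ge\ \frac1{\mathcal I+\pi^2/\tau^2}-\frac{\delta^2}4. \tag{2}$$

*Proof:* Let $\mu(t)=\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$, and zero elsewhere. Consider the joint laws $\mu(t)P_t$ and $\mu(t+\delta)P_{t+\delta}$ of $t$ and the data. Their squared distance obeys
$$H^2\le\delta^2\int\big((\sqrt\mu)'\big)^2+\frac{\delta^2\mathcal I}4=\frac{\delta^2}4\Big(\frac{\pi^2}{\tau^2}+\mathcal I\Big).$$
We may assume that the left side of (2) is finite. Under the two laws, $\hat t-t$ has means $z$ and $z+\delta$ and a common variance $\sigma^2$, which is at most that left side. Integrate $\hat t-t-z-\delta/2$ against the difference of the laws. The Cauchy–Schwarz inequality gives $\delta^2\le4H^2(\sigma^2+\delta^2/4)$, and (2) follows. ∎

***Remark 2:*** This is a finite-difference form of the van Trees inequality, of a known type [13], [14]. It needs no differentiability.

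***Example 3:*** Let the noise be uniform, and let a sensor use a threshold at distance $u$ above the edge $\theta-U$. Its Fisher information is $1/(u(2U-u))$, so the Cramér–Rao bound tends to zero with $u$. The edge is unknown, however, and the thresholds must be spread out. Only about $Ku^2$ sensors then have a threshold within $u$ of the edge and an observation below it. Heuristically, $\int du/u$ is therefore cut off at $u\approx K^{-1/2}$, which leaves information of order $\ln K$ per sensor.

The next section makes this count exact for arbitrary quantizers.

## III. PERFORMANCE LIMITS OF UNIVERSAL DECENTRALIZED ESTIMATION

Define
$$R_K(f)=\frac{4\min(U,V)}{(M-1)\big(f(-U)+f(U)\big)K\ln K}. \tag{3}$$
All limits are taken as $K\to\infty$ with $U,V,M$ fixed.

***Theorem 4:***

a) For each $f\in\mathcal F$, every DES satisfies $\mathrm{MSE}(f)\ge(1-o(1))R_K(f)$, even if it is designed with knowledge of $f$.

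b) Let $\psi_K\to\infty$ arbitrarily slowly. There is a universal DES such that, for all $\beta$ and $B$,
$$\mathrm{MSE}(f)\le(1+o(1))R_K(f)\quad\text{uniformly over }f\in\mathcal F_\beta(B).$$
For large $K$, its MSE is also at most $\psi_K/K$ for all independent zero-mean noises in $[-U,U]$, identically distributed or not.

***Theorem 5:*** Let $0<\beta\le1$ and $B>\max\{2U,1/(2U)\}$. Let $N_K\to\infty$ with $\ln N_K/\ln K\to\kappa\in[0,\infty]$, and put
$$\rho=\min\Big\{1,\ \frac\beta{1+\beta}+2\kappa\Big\}. \tag{4}$$
With the infimum taken over DESs that use at most $N_K$ intervals,
$$\inf_{\rm DES}\ \sup_{f\in\mathcal F_\beta(B)}\frac{\mathrm{MSE}(f)}{R_K(f)}\ \longrightarrow\ \frac1\rho. \tag{5}$$
In contrast, under the same constraint, $\inf_{\rm DES}\mathrm{MSE}(f)/R_K(f)\to1$ for each fixed $f\in\mathcal F$.

Unrestricted quantizers correspond to $N_K=\infty$ and $\rho=1$. We prove the upper bounds first and the lower bounds afterwards.

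### A. A Universal Scheme

Fix $\beta$ and $0<\varepsilon<\beta/(4+4\beta)$. Set
$$d=K^{-1/2}\ln K,\qquad d'=d\ln K,\qquad b=K^{-1/(2+2\beta)},\qquad w=K^{-\omega},$$
where $\omega=1/(2+2\beta)+\varepsilon<1/2$. Thus $d\ll d'\ll w\ll b$. Split the sensors into three groups of sizes $K_1=\lceil\varepsilon K\rceil$, $K_2=K-3K_1$ and $2K_1$. The third group is idle until Section III-B. All random choices are independent. The estimates in this subsection are uniform in $\theta$ and in $f\in\mathcal F_\beta(B)$.

*First group.* These sensors compare $x_k$ with thresholds $\zeta_k$ uniform on $[-W,W]$, as in [4]. Let $\bar\theta$ be the projection of $(W/K_1)\sum_k\operatorname{sgn}(x_k-\zeta_k)$ onto $[-V,V]$, and let $\Delta=\bar\theta-\theta$. For any independent zero-mean noises in $[-U,U]$,
$$E\Delta^2\le W^2/(\varepsilon K). \tag{6}$$
Estimate the height of the left edge by
$$\hat a_-=\frac{4W}{K_1b^2}\,\#\{k:\ x_k\le\zeta_k\le\bar\theta-U+b\}.$$
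Define $\hat a_+$ by reflection, and let $\hat A=\hat a_-+\hat a_+$.

We claim that, except with probability $O(e^{-c\ln^2K})$ for some $c>0$,
$$|\Delta|\le d,\qquad \hat a_\pm=a_\pm+O(d/b). \tag{7}$$
The first bound follows from Hoeffding's inequality. When it holds, the count in $\hat a_-$ lies between the values of $\#\{k:x_k\le\zeta_k\le\theta-U+u\}$ at $u=b-d$ and $u=b+d$. These are binomial variables with means
$$\frac{K_1a_-u^2}{4W}\big(1+O(b^\beta)\big).$$
By Chernoff's bound, their relative fluctuations are at most $\ln K/(b\sqrt K)=d/b$ with the stated probability. Since $b^\beta\le d/b$, (7) follows.

*Second group.* Let
$$J=\Big\lfloor\min\Big\{\frac{N_K}{C_0},\frac1{w\ln K}\Big\}\Big\rfloor,\qquad \eta=Jw,\qquad \Pi=2U+\eta,\qquad L=\min\{2V+2\eta,\Pi\},$$
where the constant $C_0$ is specified below. Then $J\to\infty$, $\eta\to0$ and $L\to2\min(U,V)$.

Each sensor draws $u$ uniformly from $[0,1]$. For $m=1,\dots,M-1$, it sets
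$$z_m=-W-2\eta+\frac{(m-1+u)L}{M-1}$$
and assigns to symbol $m$ the *blocks* $z_m+j\Pi+[0,\eta)$, $j\in\mathbb Z$. For large $K$, all blocks are disjoint. Each block is cut into $J$ cells of width $w$, and each cell is *marked* independently with probability $\varepsilon$. The sensor sends $m$ if $x_k$ lies in a marked cell of a block of symbol $m$, and sends $0$ otherwise. This uses at most $C_0J\le N_K$ intervals, for a suitable $C_0$ depending only on $M$ and $V/U$.

*Fusion.* Call a sensor *left-active* if $\bar\theta-U$ lies in one of its cells, at distance more than $d'$ from both ends of that cell. For such a sensor, define the following:

- $\xi\in\{0,1\}$ indicates whether that cell is marked;
- $s$ is the distance from $\bar\theta-U$ to the right end of the cell;
- $\lambda=s+\nu w$, where $\nu$ counts the marked cells further right in the same block;
- $Y\in\{0,1\}$ indicates whether the sensor sent the symbol of that block.

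Put $T_-=(\xi-\varepsilon)Y/\lambda$ for left-active sensors, and $T_-=0$ for the others. Define right-active sensors and $T_+$ by reflection, using the point $\bar\theta+U$. Let $T=T_--T_+$.

Modulo $\Pi$, left activity requires some $z_m$ to lie in $\bar\theta-U+(-\eta,0]$. Right activity requires some $z_m$ to lie in $\bar\theta-U+(-2\eta,-\eta]$. The $z_m$ are at least $L/(M-1)>2\eta$ apart modulo $\Pi$, so no sensor is active on both sides. On both of these intervals the points $z_m$ have constant intensity $(M-1)/L$. Consequently,
$$G=\varepsilon(1-\varepsilon)E[1/\lambda;\ \text{left-active}],\qquad G'=\varepsilon(1-\varepsilon)E[s/\lambda;\ \text{left-active}]$$
are known constants. They do not depend on $\bar\theta$, they are the same for the right side, and $G'\le wG$.

With $\bar T$ the average of $T$ over the second group, the FC computes
$$\hat\theta=\bar\theta-\frac{\bar T-(\hat a_--\hat a_+)G'}{\hat A\,G} \tag{8}$$
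and projects it onto $[-V,V]$. If $\hat A=0$, it takes $\hat\theta=\bar\theta$.

***Lemma 6:*** Conditionally on any outcome of the first group satisfying (7), and also unconditionally,
$$E(\hat\theta-\theta)^2\le\frac{(1+o(1))\,R_K(f)}{(1-3\varepsilon)(1-\varepsilon)(\rho-2\varepsilon)}. \tag{9}$$
If $f\in\mathcal F$ is known, a variant with the same interval budget satisfies (9) with $\rho=1$.

*Proof:* Condition on the first group, and let $F_-(u)=\int_{-U}^{-U+u}f$. For a left-active sensor, the true edge $\theta-U$ lies in the same cell as $\bar\theta-U$. That cell therefore has probability $F_-(s+\Delta)$. Consecutive blocks of one symbol are separated by gaps of length $2U$, so the other blocks of this symbol have probability zero. Hence
$$Y=\xi\,\mathbf 1\{x_k\text{ is in the edge cell}\}+\mathbf 1\{x_k\text{ is in one of the }\nu\text{ marked cells}\}.$$
The mark $\xi$ is independent of $s$, $\lambda$ and both indicators. The factor $\xi-\varepsilon$ thus removes the second indicator from the mean, whatever the shape of $f$:
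$$ET_-=\varepsilon(1-\varepsilon)E\Big[\frac{F_-(s+\Delta)}\lambda;\ \text{left-active}\Big]=a_-(G'+G\Delta)+O(Gw^{1+\beta}). \tag{10}$$

Given the quantizer, the two indicators have total mean at most $(a_-+B\eta^\beta)(\lambda+d)$. This is $(1+o(1))a_-\lambda$, because $\lambda\ge d'$. Therefore $ET_-^2\le(1+o(1))a_-G$. The same holds on the right with $a_+$ and $-\Delta$. Since $T_-T_+=0$,
$$ET=(a_--a_+)G'+AG\Delta+O(Gw^{1+\beta}),\qquad ET^2\le(1+o(1))AG.$$
By (7), the unprojected estimate (8) has bias
$$O\big((w+d)d/b+w^{1+\beta}\big)=O(dK^{-\varepsilon}),$$
whose square is $o(R_K)$. Its variance is at most $(1+o(1))/(K_2AG)$.

It remains to bound $G$. By the independence of $\xi$, we have $G=(1-\varepsilon)E[\xi/\lambda;\ \text{left-active}]$. Let $J'\sim\mathrm{Bin}(J,\varepsilon)$ be the number of marked cells in a block. Integrating over the position of $\bar\theta-U$ in the block gives
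$$G=\frac{(1-\varepsilon)(M-1)}L\;E\sum_{i=0}^{J'-1}\int_{d'}^{w-d'}\frac{ds}{s+iw}.$$
With probability tending to one, $J'\ge\varepsilon J/2$. The sum is then at least
$$(1-o(1))\Big(\ln\frac w{d'}+\ln J\Big)=\Big(\frac12-\omega+\min(\kappa,\omega)-o(1)\Big)\ln K\ \ge\ \Big(\frac\rho2-\varepsilon-o(1)\Big)\ln K. \tag{11}$$
This proves (9) on the event (7). Its complement contributes $O(e^{-c\ln^2K})$.

If $f\in\mathcal F$ is known, take $\omega=\varepsilon$. In (8), replace $\hat A$ by $A$, and replace $(\hat a_--\hat a_+)G'$ by the exact value of $ET$ at $\Delta=0$. Since $F_-(s+\Delta)-F_-(s)=a_-\Delta+O(dw)$, and similarly on the right, the bias is again $O(dK^{-\varepsilon})$. The coefficient of $\ln K$ in (11) is now at least $1/2-\varepsilon-o(1)$. ∎

### B. Protection Against Other Noises

The estimate (8) presumes that the noise reaches $\pm U$. The third group checks this. In this subsection the quantizers are unrestricted.

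Fix a grid of cells of width $h=\varepsilon^{-2}K^{-1/2}$. Each of $K_1$ sensors draws a threshold $\zeta_k$ uniform on $[-W,W]$ and a fair sign $\sigma_k(I)$ for every grid cell $I$. It sends $Y_k=1$ if $x_k\le\zeta_k$ and the cell containing $x_k$ has sign $+1$. Otherwise it sends $Y_k=0$.

The FC selects a grid cell $I\subset[\hat\theta-U+h,\ \hat\theta-U+3h]$. With $u_k=\zeta_k-\hat\theta+U$ and $\alpha_k=u_k^{-1}\mathbf 1\{3h\le u_k\le U\}$, it forms
$$Z=\sum_k\alpha_k\sigma_k(I)Y_k,\qquad D=\sum_k\alpha_k^2Y_k.$$
The left test passes if $Z>(\ln K)^{1/4}\sqrt D$. The remaining $K_1$ sensors perform the reflected test at the right edge. The final output is $\hat\theta$ if both tests pass and $|\hat\theta-\bar\theta|\le2d$. Otherwise it is $\bar\theta$.

***Lemma 7:*** The final output has MSE $O(1/K)$, uniformly over all independent zero-mean noises in $[-U,U]$, with a constant depending on $\varepsilon$. On $\mathcal F_\beta(B)$ and for large $K$, its MSE exceeds the bound (9) by at most $C\varepsilon^2/(K\ln K)$, where $C$ does not depend on $\varepsilon$.

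*Proof:* Condition on the first two groups. If $\hat\theta<\theta-3h$, no observation can fall in $I$. The signs $\sigma_k(I)$ are then independent of all the $(\alpha_k,Y_k)$. By Hoeffding's inequality, the left test passes with probability at most $e^{-\sqrt{\ln K}/2}$. The right test handles $\hat\theta>\theta+3h$ in the same way. An accepted $\hat\theta$ satisfies $(\hat\theta-\theta)^2\le2\Delta^2+8d^2$. By (6), the MSE is therefore at most
$$3E\Delta^2+9h^2+8d^2e^{-\sqrt{\ln K}/2}=O(1/K).$$

Now let $f\in\mathcal F_\beta(B)$ and suppose that $|\hat\theta-\theta|\le h$. Then $I$ lies in the support of the observations. When $\alpha_k\neq0$,
$$E[\sigma_k(I)Y_k\mid\zeta_k]=\tfrac12\Pr(x_k\in I)\ge\frac h{2B},\qquad E[Y_k\mid\zeta_k]\le B(u_k+h).$$
Integrating over $\zeta_k$, we obtain for large $K$
$$EZ\ge c\,\varepsilon^{-1}\sqrt K\ln K,\qquad \operatorname{Var}Z\le ED\le C\varepsilon K\ln K,\qquad \operatorname{Var}D\le CK^2.$$
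Here and below, $c$ and $C$ denote positive constants independent of $\varepsilon$.

By Chebyshev's inequality, both $Z\ge EZ/2$ and $D\le K(\ln K)^{4/3}$ hold except with probability $C\varepsilon^3/\ln K$. For large $K$, these two inequalities imply that the test passes. The right test is symmetric.

On the event (7), Lemma 6 bounds the conditional probability of $|\hat\theta-\theta|>h$ by $C\varepsilon^4/\ln K$. On the same event, $|\hat\theta-\theta|\le h$ implies $|\hat\theta-\bar\theta|\le2d$. Hence, given any outcome of the first group satisfying (7), the FC falls back on $\bar\theta$ with probability at most $C\varepsilon^3/\ln K$. Multiplying by (6) proves the claim, since the complement of (7) is negligible. ∎

### C. The Lower Bound

Fix $f\in\mathcal F$ and $0<L<2\min(U,V)$. Put $\tau=K^{-1/2}$ and $\delta=\tau/\ln K$. We consider
$$\theta=\theta_0+t,\qquad |\theta_0|\le L/2,\quad |t|\le\tau.$$
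There is a constant $r>0$ such that $|\theta|\le\min(V,U-r)$ for large $K$. The support of the observations thus always contains $[-r,r]$. Let the noise pdf be $f_t=f+t\varphi$, in one of two cases.

*Case 1:* $\varphi=0$, the quantizers are arbitrary, and $\rho=1$.

*Case 2:* The quantizers use at most $N_K$ intervals, and $\rho<1$ in (4). With $\ell=K^{-1/(2+2\beta)}\ln K$ and $g(u)=\ell^{-1}e^{-u/\ell}$, we take
$$\varphi(x)=a_-g(U+x)-a_+g(U-x)-c_0-c_1x,\qquad |x|\le U. \tag{12}$$
The coefficients $c_0,c_1$ are chosen so that $\int\varphi=\int x\varphi=0$, and they are bounded in $K$.

The perturbation (12) compensates, close to each edge, for the mass that a shift removes or adds there. The function $t\varphi$ has supremum norm $O(\tau/\ell)=o(1)$ and $\beta$-Hölder constant $O(\tau\ell^{-1-\beta})=o(1)$. In particular, $f_t$ is a zero-mean pdf and $f_t=(1+o(1))f$ uniformly.

***Lemma 8:*** Let $S\subset[-W,0]$ be a Borel set, which in Case 2 is a union of at most $N_K$ intervals. Let $p(\theta_0,t)=\Pr(x_k\in S)$. Uniformly in $S$ and in $t,t+\delta\in[-\tau,\tau]$,
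$$\int_{-L/2}^{L/2}\Big(\sqrt{p(\theta_0,t+\delta)}-\sqrt{p(\theta_0,t)}\Big)^2d\theta_0\le\frac{\delta^2}8\big(a_-\rho+o(1)\big)\ln K. \tag{13}$$
By reflection, the same bound holds with $a_+$ for $S\subset[0,W]$.

*Proof:* Write $a=a_-$ and $q=\mathbf 1_S$. Let $y=\theta_0+t-U\in[-2U+r,-r]$ be the position of the left edge. All integrals in $y$ below are over subsets of this range. Define
$$Q(y)=\int_y^0q(x)\,dx,\qquad p_0(y)=\int_y^0q(x)f(x-y-U)\,dx.$$
The function $Q$ is nonincreasing and 1-Lipschitz. The function $p_0$ lies between two positive constant multiples of $Q$, and $p=(1+o(1))p_0$. Since $f$ is Lipschitz, almost everywhere
$$p_0'=-aq+O(Q). \tag{14}$$

In Case 2, let $\bar q(y)=\int_y^0q(x)g(x-y)\,dx$, so that $\ell\bar q'=\bar q-q$. In Case 1, let $\bar q=0$. In both cases, $0\le\bar q\le1$ and $\ell\bar q\le Q$. Put $v=q-\bar q$. We claim that $\dot p=\partial p/\partial t$ satisfies
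$$\dot p=-(1+o(1))\,a\,v+O(Q+\tau q). \tag{15}$$

In Case 1 this is (14). In Case 2, only noise values up to $U-r$ can put $x_k$ in $S$. On that range, the last three terms of (12) and their derivatives are bounded. Hence
$$p=p_0(y)+ta\bar q(y)+t\,e(y),\qquad e=O(Q),\quad e'=O(q+Q).$$
Differentiating with $\partial y/\partial t=1$ gives $\dot p=-a(1+t/\ell)v+O(Q+\tau q)$, which is (15).

Fix $\theta_0$, and let the second argument of $p$ run from $t$ to $t+\delta$. If $Q>\delta$ throughout, the Cauchy–Schwarz inequality bounds the integrand of (13) by $\frac\delta4\int_t^{t+\delta}\dot p^2/p$. Otherwise $Q\le2\delta$ throughout, and we bound it by $\int_t^{t+\delta}|\dot p|$. After exchanging the order of integration, it suffices to show, uniformly for each fixed $t$, that
$$\int_{\{Q\le2\delta\}}|\dot p|\,dy=O(\delta),\qquad \int_{\{Q>\delta\}}\frac{\dot p^2}p\,dy\le\frac{a\rho+o(1)}2\ln K. \tag{16}$$

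For the first bound, note that $|\dot p|=O(q+\bar q+Q)$. To the right of any point $y_1$, both $q$ and $\bar q$ have integral at most $Q(y_1)$. The bound follows.

For the second bound, let $\Lambda=2U$ in Case 1 and $\Lambda=N_K\ell$ in Case 2. In either case,
$$\ln(\Lambda/\delta)=(\rho/2+o(1))\ln K. \tag{17}$$
The set $\mathcal J=\{\delta<Q\le\Lambda\}$ is an interval. By (14), $aq/p_0=-(\ln p_0)'+O(1)$, and so
$$\int_{\mathcal J}\frac q{p_0}\,dy\le\frac1a\ln\frac\Lambda\delta+O(1). \tag{18}$$
The same computation gives $\int_{\{Q>\delta\}}q/p_0\,dy=O(\ln K)$. Therefore the remainder in (15) contributes only $O(1)$ to the second integral in (16), including its cross term with $v$. It remains to bound the integral of $v^2/p_0$.

In Case 2, squaring $q=\bar q-\ell\bar q'$ gives $v^2=q-\bar q^2+\ell(\bar q^2)'$. Thus $v^2\le q+\ell(\bar q^2)'$ in both cases. Integration by parts yields
$$\int_{\mathcal J}\frac{\ell(\bar q^2)'}{p_0}\,dy=\Big[\frac{\ell\bar q^2}{p_0}\Big]_{\partial\mathcal J}+\int_{\mathcal J}\frac{\ell\bar q^2}{p_0}\,\frac{p_0'}{p_0}\,dy\le O(1).$$
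Here we used $0\le\ell\bar q^2\le Q=O(p_0)$, and the fact that $p_0'/p_0$ is bounded above by (14). Together with (18), this gives
$$\int_{\mathcal J}\frac{v^2}{p_0}\,dy\le\frac1a\ln\frac\Lambda\delta+O(1). \tag{19}$$

The set $\{Q>\Lambda\}$ is empty in Case 1. In Case 2, the interval constraint implies
$$\int v^2\,dy\le\int|v|\,dy\le\int_0^\infty g(u)\int|q(y)-q(y+u)|\,dy\,du\le2N_K\ell=2\Lambda.$$
Hence $\int_{\{Q>\Lambda\}}v^2/p_0\,dy=O(1)$. Combining this with (15), (17) and (19) proves (16). ∎

### D. Proofs of Theorems 4 and 5

*Lower bounds.* Draw $\theta_0$ uniformly from $[-L/2,L/2]$, independently of the quantizers, and reveal it to the FC. Let $P_t$ be the joint law of $\theta_0$, the quantizers and the messages. Then $\hat\theta-\theta_0$ is an estimator of $t$.

Consider one realized quantizer. One of its $M$ level sets meets $[-r,r]$ in measure at least $2r/M$. Split each of the other $M-1$ level sets at $0$, which cannot decrease the Hellinger distance, and apply Lemma 8 to the pieces.

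The probability of the remaining level set is bounded away from zero. It changes by $O(\delta)$ between $t$ and $t+\delta$, because the probabilities of all the other pieces do so by (15). It therefore contributes $O(\delta^2)$.

Summing over the sensors and averaging over $\theta_0$ and the quantizers, we get $H^2(P_t,P_{t+\delta})\le\delta^2\mathcal I/4$ with
$$\mathcal I=(1+o(1))\frac{(M-1)A\rho}{2L}\,K\ln K.$$
We have $\pi^2/\tau^2=o(\mathcal I)$ and $\delta^2=o(1/\mathcal I)$. Proposition 1 now gives
$$\sup_{|t|\le\tau}\mathrm{MSE}(f_t)\ge(1-o(1))\,\frac L{2\min(U,V)}\cdot\frac{R_K(f)}\rho. \tag{20}$$

Let $L$ increase to $2\min(U,V)$. Case 1 proves Theorem 4a), and with it the lower bounds in Theorem 5 for known $f$ and for $\rho=1$. For $\rho<1$, apply Case 2 with $f$ uniform. The condition on $B$ ensures that $f_t\in\mathcal F_\beta(B)$ for large $K$, and $R_K(f_t)=(1+o(1))R_K(f)$. This gives the lower bound in (5).

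*Upper bounds.* Letting $\varepsilon\to0$ in Lemma 6 completes the proof of Theorem 5.

For Theorem 4b), apply Lemmas 6 and 7 with $\beta=1/i$, $B=i$ and a sufficiently small $\varepsilon=\varepsilon_i$. We obtain a scheme and constants $C_i$ and $K^{(i)}$ such that, for $K\ge K^{(i)}$:

- $\mathrm{MSE}(f)\le(1+1/i)R_K(f)$ on $\mathcal F_{1/i}(i)$;
- the MSE is at most $C_i/K$ for all independent zero-mean noises in $[-U,U]$.

Take the $K^{(i)}$ increasing, and so large that $\psi_K\ge C_i$ for $K\ge K^{(i)}$. Use the $i$th scheme when $K^{(i)}\le K<K^{(i+1)}$. Every class $\mathcal F_\beta(B)$ is contained in $\mathcal F_{1/i}(i)$ for all large $i$, so this DES has both required properties. ∎

***Remark 9:*** Threshold detectors lose more than (5) indicates. Let $M=2$, and let every quantizer be a single threshold. If the threshold lies in $[-r/2,r/2]$, both level sets contribute $O(\delta^2)$ in the proof above. Otherwise one level set lies entirely on one side of $0$, and the other has probability bounded away from zero. Hence (20) holds in Case 2 with $\kappa=0$ and with $\max(a_-,a_+)$ in place of $A$. Taking $f$ uniform, we find that the ratio in (5) is asymptotically at least $2(1+1/\beta)$ for threshold schemes. For Lipschitz pdfs this is $4$.

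## IV. CONCLUSION

For hard-edged noise, the minimax MSE without feedback is asymptotic to (3), and ignorance of the pdf costs nothing to first order. With $K^{o(1)}$ intervals per quantizer, their number tending to infinity, it costs exactly the factor $1+1/\beta$ over the classes in Theorem 5. The reason is that a smooth change of the pdf can hide a displaced edge from a coarse set, but not from a sparse comb.

These are first-order asymptotic results, and their error terms decay slowly. The universal scheme uses randomness shared with the FC, and its gain over the rate $1/K$ is proved only when the noise reaches the known bounds $\pm U$.
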